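# How Many Queries Does It Take to Repair a Horn Formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory revision asks a learner to correct a nearly right formula with membership and equivalence queries. Goldsmith and Sloan (2005) left open whether Horn formulas can be revised efficiently when edits both add and delete literals. We prove that they can. For a formula with $m$ clauses on $n$ variables and a target $e$ edits away, a deterministic polynomial-time algorithm with Horn hypotheses uses $O(e^3m+e\log n)$ queries, without knowing $e$. The cost falls to $O(e^2\log(mn)+e^3)$ if the hypotheses may be circuits, or if the learner has an NP oracle. One of these relaxations is necessary. Unless NP has quasi-polynomial circuits, no polynomial-time learner with Horn hypotheses repairs even a single deletion with polylogarithmically many queries. Any two of polynomial time, Horn hypotheses, and logarithmic cost are thus attainable, and under this assumption all three are not.

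## 1 Introduction

Horn formulas are the standard model of a propositional rule base, and they can be learned in polynomial time from membership and equivalence queries (Angluin, Frazier, and Pitt, 1992). Often, however, an expert or a program has already supplied rules that are almost correct. Theory revision measures what such a starting point is worth. A revision algorithm for a formula with $m$ clauses on $n$ variables is called efficient if its number of queries is polynomial in $m$, $\log n$, and the number $e$ of edits that lead to the target. Goldsmith et al. (2004) gave such an algorithm for edits that only delete. Goldsmith and Sloan (2005) named the case with additions as one of the main open problems of the model and solved it for two subclasses. Can every Horn formula be revised efficiently?

One obstacle is that correct clauses hide wrong ones. Take the clauses $a_i\wedge a_j\to a_l$ for all $i\ne j$ and all $l$, and the clauses $p\wedge a_j\to\bot$ for all $j$. Let the target delete $p$ from one clause. An assignment that contains two of the variables $a_j$ is then negative whichever clause was edited. A membership query can test only one candidate, so binary search is unavailable.

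Lian et al. (2026) meet a similar obstacle when they search for a hidden group of constraint families with evaluations of bounded size. They show that the budget turns the search into a covering problem. They then organize the search in stages around a prediction, by the number of members it misses. We carry their view of a prediction and its misses to theory revision. Each initial clause body is a prediction, and our algorithms record a stored example by how many members of each body it misses. In our lower bound, the correct clauses impose a similar budget. The paper has three results.

- **Efficient revision.** Every Horn formula can be revised in polynomial time with Horn hypotheses and $O(e^3m+e\log n)$ queries (Theorem 1). Edits may also replace heads and create clauses. This answers the question of Goldsmith and Sloan.
- **Logarithmic cost.** The dependence on $m$ becomes logarithmic with circuit hypotheses or with an NP oracle. For monotone DNF, neither is needed (Theorem 2).
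- **A computational barrier.** For general Horn formulas, polynomial time and Horn hypotheses together force an almost polynomial number of queries, already for $e=1$, under standard circuit lower-bound assumptions (Theorem 3).

## 2 Related Literature

**Theory revision with queries.** Goldsmith et al. (2004) revise Horn formulas under deletions with $O(em^3+m^4)$ queries. With additions, Goldsmith and Sloan (2005) treat depth-one acyclic formulas and definite formulas with unique heads. To our knowledge, the general case has remained open. Goldsmith, Sloan, and Turán (2002) revise monotone DNF with $O(em^3\log n)$ queries. They also show that order $m$ queries can be needed for one edit when every hypothesis must be a revision of the initial formula. Theorem 2(c) avoids this bound with $e$ additional terms.

**Learning Horn formulas.** Our algorithm keeps an ordered list of negative examples and refines it by intersection. The list and its ordering invariant are due to Angluin, Frazier, and Pitt (1992). Their algorithm can spend one counterexample on each variable of each example, which is the cost we must remove. We also use binary search for relevant variables (Blum, Hellerstein, and Littlestone, 1995) and the updates of Winnow (Littlestone, 1988), which Sloan, Szörényi, and Turán (2008) applied to the revision of projective DNF. Attribute-efficient learning alone does not suffice, because a target one edit away can depend on all $n$ variables.

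**Queries and computation.** Generalized halving gives logarithmic query bounds when time and hypothesis size are unrestricted (Hegedűs, 1995; Hellerstein et al., 1996). Angluin and Kharitonov (1995) use signatures to make membership queries useless. Our lower bound has a similar aim, but it must work within a class that is learnable in polynomial time. It uses expander codes (Sipser and Spielman, 1996), gap amplification by composing monotone circuits (Alekhnovich et al., 2001), and the student–teacher argument of Krajíček, Pudlák, and Takeuti (1991).

**Search with predictions.** The staged search of Lian et al. (2026) finds a group among $k$ families with $\Theta(k^e)$ evaluations when the prediction misses $e$ members. They contrast this with theory revision but do not study revision algorithms. We adopt their view of predictions and do not rely on their theorems.

## 3 Horn Formulas and Their Revisions

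Let $V$ be a set of $n\ge2$ variables, and identify an assignment with its set of true variables. A clause $B\to h$ has a body $B\subseteq V$ and a head $h\in V\cup\{\bot\}$. A set $x$ violates it if $B\subseteq x$ and $h\notin x$. The formal set $\top=V\cup\{\bot\}$ violates no clause. We write $B\to Y$ for the clauses $B\to h$ with $h\in Y$. Throughout, we use the following fact:

$$\text{a clause violated by }x\cap z\text{ is violated by }x\text{ or by }z. \tag{1}$$

The learner is given a Horn formula $\varphi$ with $m\ge1$ clauses. An *edit* adds or deletes one body variable, replaces one head, deletes a clause, or creates a clause with an empty body. The unknown target $\psi$ arises from $\varphi$ by $e\ge1$ edits. Our bounds hold for every such representation of the target, so $e$ may be taken to be the revision distance.

A set is *positive* if it satisfies $\psi$ and *negative* otherwise. A membership query returns the label of an assignment. An equivalence query proposes a hypothesis and returns either "yes", which ends the run successfully, or an adversarially chosen assignment on which the hypothesis is wrong. Polynomial time means polynomial in $m$, $n$, and $e$.

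A clause of $\psi$ is *new* if it is not in $\varphi$. Let $s\le e$ be the number of new clauses, or $1$ if there is none. At most $e$ clauses of $\varphi$ are absent from $\psi$. Each new clause $c=(B_c\to h_c)$ has an origin $P_c$, which is a body of $\varphi$ or is empty, and $\sum_c|B_c\triangle P_c|\le e$. A set is *admissible* if it satisfies all clauses common to $\varphi$ and $\psi$.

**Definition 1 (stage feature).** A *feature* is a pair $(G,d)$ with $0\le d<|G|$, where $G$ is a body of $\varphi$ or a one-element subset of $\top$. A set $z$ *cuts* $(G,d)$ *at* $u$ if $|G\setminus u|=d$ and $G\cap u\not\subseteq z$.

Thus $z$ cuts $(G,d)$ at $u$ when $u$ misses exactly $d$ members of the prediction $G$ and $u\cap z$ misses more. There are $N\le(m+1)(n+1)$ features.

**Proposition 1 (few features matter).**

(a) There is a set of at most $3e$ *relevant* features with the following property. If $u$ and $z$ are admissible and $u$ and $u\cap z$ have different labels, then $z$ cuts a relevant feature at $u$.

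(b) If a set $u$ is repeatedly replaced by intersections $u\cap z$, each feature is cut in at most one of these replacements.

A single feature stands for all the ways of deleting $d$ variables from a body. The learner therefore never has to enumerate the deleted sets.

## 4 The Cost of Revising a Horn Formula

A Horn hypothesis is *compact* if it consists of clauses of $\varphi$ and at most $e$ further implications $B\to Y$. The algorithms below are deterministic and know neither $e$ nor $s$.

**Theorem 1 (efficient revision).** Every Horn formula can be revised in polynomial time with compact Horn hypotheses, $O(sem)$ equivalence queries, and $O(s^2em+e\log n)$ membership queries. The total is $O(e^3m+e\log n)$.

If no clause is created, then $s\le m$, and the total is also $O(em^3+e\log n)$. The algorithm watches the features up to a current stage and ignores all other variables. When an ignored variable changes a label, it finds that variable and advances one stage. This happens at most $2e$ times.

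**Theorem 2 (logarithmic cost).** Revision is possible with $O(e\log(mn)+e^2)$ equivalence queries and $O(e^2\log(mn)+e^3)$ membership queries in each of the following settings.

(a) *Circuit hypotheses.* The algorithm runs in polynomial time and proposes circuits.

(b) *NP oracle.* The algorithm runs in polynomial time with an NP oracle and proposes compact Horn formulas.

(c) *Monotone DNF.* All heads of $\varphi$ and $\psi$ are known to be $\bot$, so their negations are monotone DNF formulas. The algorithm runs in polynomial time and proposes formulas of the same kind with at most $m+e$ clauses.

Some logarithmic term is unavoidable. Creating $e$ unit clauses yields every conjunction of $e$ variables. This class has VC dimension $\Omega(e\log(n/e))$ (Littlestone, 1988), and the number of membership and equivalence queries is at least a constant times the VC dimension (Maass and Turán, 1992). For fixed $e$ and $m\le n^{O(1)}$, Theorem 2 is therefore optimal up to a constant. Appendix A proves Proposition 1 and both theorems.

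**Theorem 3 (computational barrier).** Suppose a randomized polynomial-time algorithm proposes only Horn formulas. Suppose it succeeds with probability at least $2/3$ within $Q(m+n)$ queries whenever $\psi$ arises from $\varphi$ by deleting one body variable.

(a) If $Q(x)\le2^{(\log x)^{1-\varepsilon}}$ for some $\varepsilon\in(0,1)$ and all large $x$, then NP has circuits of quasi-polynomial size.

(b) If $Q(x)=x^{o(1/\log\log x)}$, then every language in NP has circuits of size $2^{O(\nu^\delta)}$ on inputs of length $\nu$, for every $\delta>0$.

In the proof, the edited body is a hidden group. The correct clauses allow two kinds of assignments. Assignments of the first kind contain very few candidate groups, so a covering argument applies to them. Those of the second kind contain almost all candidates, and their false variables spell out solutions of satisfiability instances. The teacher reveals one solution per query, and a Horn hypothesis can prevent this only by disclosing the next solution itself. Appendix B gives the construction.

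## 5 StagedHorn

All upper bounds come from one algorithm. It stores a subformula $K$ of $\varphi$ and a list of pairs $(x_i,y_i)$, where $x_i$ is negative and $y_i\supseteq x_i$ is positive. A pair stands for the rule $x_i\to y_i$. The algorithm replaces exact containment of a stored set $u$ in $z$ by a *test*, which either *accepts* or *rejects* $z$ at $u$. Its hypothesis $H$ is true on $z$ if $z$ satisfies $K$ and, for every $i$, is rejected at $x_i$ or accepted at $y_i$.

Two operations correct a test. Shrink$(u,z)$ responds to a rejection and replaces $u$ by $u\cap z$. Refute$(u,z)$ responds to an acceptance although $u$ and $u\cap z$ have different labels. An assignment $z$ *matches* pair $i$ if both $x_i\cap z$ and $y_i\cap z$ are negative.

**Algorithm 1 (StagedHorn).** Start with $K=\varphi$ and an empty list, and repeat the following.

1. Propose $H$. Stop if the answer is yes. Otherwise, let $z$ be the counterexample and apply the one step below that fits it.
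2. If $z$ is positive and violates $K$, delete the violated clauses from $K$.
3. If $z$ is positive and satisfies $K$, choose $i$ such that $z$ is accepted at $x_i$ and rejected at $y_i$.
   - If $x_i\cap z$ is positive, call Refute$(x_i,z)$.
   - Otherwise, call Shrink$(y_i,z)$ and replace $x_i$ by $x_i\cap z$.
4. If $z$ is negative, find the first pair $i$ that it matches.
   - If there is none, append $(z,\top)$.
   - If $z$ is rejected at $x_i$, call Shrink$(x_i,z)$.
   - Otherwise, $z$ is accepted at $y_i$. Call Refute$(y_i,z)$.

**The staged test.** This test keeps a stage $q$, initially $0$, and a marked set $M$, initially $\bot$ and the heads of $\varphi$. It accepts $z$ at $u$ if $\hat u\subseteq z$, where

$$\hat u=u\cap\Big(M\cup\bigcup\{B:\ B\text{ is a body of }\varphi,\ |B\setminus u|\le q\}\Big).$$

The hypothesis is then the Horn formula $K\wedge\bigwedge_i(\hat x_i\to\hat y_i)$. Refute$(u,z)$ takes a chain from $u\cap z$ to $u$ that adds one variable at a time. By binary search, it finds consecutive sets $w$ and $w\cup\{v\}$ with different labels. It adds $v$ to $M$ and increases $q$ by one.

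**The weighted test.** This test gives each feature a weight, initially $1$ and shared by all stored sets. Let $W(u,z)$ be the total weight of the features that $z$ cuts at $u$. The test accepts if $W(u,z)<N$. Refute$(u,z)$ doubles the weights of these features, and Shrink$(u,z)$ halves them before it replaces $u$.

## 6 Discussion

**Implications for rule bases.** By Theorem 2(a), an online predictor with membership queries makes $O(e\log(mn)+e^2)$ mistakes when it starts from a rule base with $e$ errors. Theorem 3 shows that requiring the predictor to remain a Horn rule base can raise the query cost almost exponentially. By Theorem 2(b), the cause is computation and not the expressive power of Horn formulas.

**Scope.** As in Angluin, Frazier, and Pitt (1992), our hypotheses may have more clauses than the target. A polynomial-time learner cannot be confined to $m$ clauses unless P $=$ NP. Indeed, every formula with at most $m$ clauses is within $m(n+1)$ edits of $\varphi$, and both kinds of queries about a given Horn formula can be answered in polynomial time. Such a learner would thus decide whether a Horn formula has an equivalent one with at most $m$ clauses, which is NP-complete (Ausiello, D'Atri, and Saccà, 1986).

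We do not determine the best power of $e$. A gap also remains between the linear dependence on $m$ in Theorem 1 and the almost polynomial bound of Theorem 3.

## 7 Conclusion

Horn formulas can be revised efficiently under additions and deletions. Counting the misses of each initial body reduces $e$ unknown edits to at most $3e$ relevant features. A staged search over these features gives a polynomial-time learner with Horn hypotheses. Weighting them gives logarithmic cost, at the price of circuit hypotheses or an NP oracle, and this price cannot be avoided unless NP has quasi-polynomial circuits.

## References

- Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66.
- Angluin, D., Frazier, M., and Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning* 9.
- Angluin, D., and Kharitonov, M. (1995). When won't membership queries help? *JCSS* 50.
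- Ausiello, G., D'Atri, A., and Saccà, D. (1986). Minimal representation of directed hypergraphs. *SIAM J. Computing* 15.
- Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS* 50.
- Goldsmith, J., and Sloan, R. H. (2005). New Horn revision algorithms. *JMLR* 6.
- Goldsmith, J., Sloan, R. H., Szörényi, B., and Turán, G. (2004). Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence* 156.
- Goldsmith, J., Sloan, R. H., and Turán, G. (2002). Theory revision with queries: DNF formulas. *Machine Learning* 47.
- Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., and Wilkins, D. (1996). How many queries are needed to learn? *JACM* 43.
- Krajíček, J., Pudlák, P., and Takeuti, G. (1991). Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic* 52.
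- Lian, J. J., Chen, K., Qin, H., Chen, H., Zhang, C., and Teo, C.-P. (2026). Do language models know which constraints belong together? arXiv preprint.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.
- Maass, W., and Turán, G. (1992). Lower bound methods and separation results for on-line learning models. *Machine Learning* 9.
- Sipser, M., and Spielman, D. (1996). Expander codes. *IEEE Trans. Information Theory* 42.
- Sloan, R. H., Szörényi, B., and Turán, G. (2008). Projective DNF formulae and their revision. *Discrete Applied Mathematics* 156.
- Valiant, L., and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

## Appendix A. Proofs of the Upper Bounds

**Lemma A.1 (change of label).** Let $u$ and $z$ be admissible, and let $u$ and $u\cap z$ have different labels. Then some new clause $c$ has $B_c\subseteq u$, and some $v\in B_c\cup\{h_c\}$ lies in $u\setminus z$.

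*Proof.* By (1), $u\cap z$ is admissible. The negative one of the two sets therefore violates a new clause $c$, which the other satisfies. In both cases $B_c\subseteq u$. If $u$ violates $c$, then $h_c\notin u\cap z$, so $B_c\not\subseteq z$. If $u\cap z$ violates $c$, then $h_c\in u\setminus z$. ∎

*Proof of Proposition 1.* (a) For each new clause $c$, declare two kinds of features relevant:

- the features $(\{v\},0)$ with $v\in(B_c\setminus P_c)\cup\{h_c\}$;
- the features $(P_c,d)$ with $d\le|P_c\setminus B_c|$.

Their number is at most $\sum_c(|B_c\triangle P_c|+2)\le3e$. Take $c$ and $v$ from Lemma A.1. If $v\in(B_c\setminus P_c)\cup\{h_c\}$, then $z$ cuts $(\{v\},0)$. Otherwise $v\in P_c$, and $z$ cuts $(P_c,d)$ for $d=|P_c\setminus u|\le|P_c\setminus B_c|$.

(b) The number $|G\setminus u|$ never decreases, and a replacement that cuts $(G,d)$ raises it above $d$. ∎

**Lemma A.2 (invariants).** With any test, Algorithm 1 maintains the following.

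(i) $K$ contains the clauses common to $\varphi$ and $\psi$, and all stored sets satisfy $K$.

(ii) $x_i$ is negative, $y_i$ is positive, and $x_i\subseteq y_i$.

(iii) For $i<j$, no clause of $\psi$ violated by $x_j$ has its body inside $x_i$.

More generally, these are preserved when $x_j$ is replaced by a negative set $x_j\cap z$, provided that $z$ satisfies $K$ and matches no pair before $j$. They imply that the list has at most $s$ pairs.

*Proof.* If $z$ violates a clause of $\psi$ whose body lies in $x_i$, then both $x_i\cap z$ and $y_i\cap z$ violate that clause, so $z$ matches pair $i$.

Consider the general replacement. It preserves (i) by (1), and it clearly preserves (ii). A clause violated by $x_j\cap z$ is violated by $x_j$ or by $z$. In neither case does its body lie in an earlier $x_i$, by (iii) and by the observation above. The conditions between $j$ and later pairs persist because $x_j$ only decreases.

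The same observation covers the appended pair in step 4. In step 3, every $y_i\cap z$ is positive by (1), so $z$ matches no pair, and replacing both sets of a pair preserves the invariants. Step 2 deletes only clauses that are absent from $\psi$.

By (i) and (ii), each $x_i$ violates a new clause. By (iii), these clauses are distinct. ∎

Step 2 occurs at most $e$ times, and at most $s$ pairs are appended. If Shrink and Refute are called $U$ times in total, there are thus at most $e+s+U+1$ equivalence queries. Each counterexample costs at most $2s$ membership queries outside Refute.

*Proof of Theorem 1.* Use the staged test, and consider a call Refute$(u,z)$. Here $\hat u\subseteq z\subseteq V$ and $\bot\in M$, so $u\ne\top$. Every set between $u\cap z$ and $u$ contains all heads of $\varphi$ that lie in $u$. Since $u$ satisfies $K$, so does each of these sets.

Lemma A.1 therefore applies to the sets $w\cup\{v\}$ and $w$ found by binary search. It gives a new clause $c$ with $B_c\subseteq u$ and $v\in B_c\cup\{h_c\}$. As $v\in u\setminus z$, we have $v\notin\hat u$ and hence $v\notin M$.

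Suppose that $q\ge e$. Then $|P_c\setminus u|\le|P_c\setminus B_c|\le q$, so $P_c\cap u\subseteq\hat u$ and $v\notin P_c$. Nor is $v$ a head of $\varphi$. Some edit therefore added $v$ to a body or made it a head. There are at most $e$ such variables, and each is marked once. At most $e$ calls have $q<e$, so Refute is called at most $2e$ times. Each call costs $O(\log n)$ membership queries.

In a call Shrink$(u,z)$, the set $z$ misses an element of $\hat u$. It thus cuts a feature $(\{v\},0)$ with $v\in M$ or a feature $(B,d)$ with $d\le2e$. Over the whole run, there are at most $(m+1+2e)+m(2e+1)=O(em)$ such features. By Proposition 1(b), each accounts for at most one call for each of the at most $2s$ stored sets. Hence $U=O(sem)$, which gives both query bounds. The hypotheses are compact, and every step takes polynomial time. ∎

**Lemma A.3 (weights).** Use the weighted test, and maintain the invariants. Suppose every call Shrink$(u,z)$ has $W(u,z)\ge N$. Suppose that in every call Refute$(u,z)$, the set $z$ satisfies $K$, the labels of $u$ and $u\cap z$ differ, and $W(u,z)<2N$. Then $U=O(e\log N+e^2)$.

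*Proof.* A weight is doubled only when it is below $2N$, so it stays below $4N$. By Proposition 1(b), it is halved at most $2s$ times. It is therefore doubled at most $\log_2(4N)+2s$ times. By Proposition 1(a), every call of Refute doubles a relevant weight. The number of these calls is thus
$$U_1\le3e\big(\log_2(4N)+2s\big).$$
The total weight starts at $N$ and stays positive. Refute adds less than $2N$ to it, and Shrink removes at least $N/2$. Shrink is therefore called at most $2+4U_1$ times. ∎

**Lemma A.4 (from weights to conjunctions).** Let $\mathcal D$ be the set of models of a given Horn formula, and let $u$ be a stored set. In polynomial time with an NP oracle, one can find either

(A) a set $\hat u$ such that every $z\in\mathcal D$ is accepted at $u$ exactly when $\hat u\subseteq z$, or

(B) an assignment $a\in\mathcal D$ with $N\le W(u,a)<2N$.

*Proof.* A feature is cut by $a\cap z$ exactly when it is cut by $a$ or by $z$. Hence $W(u,\cdot)$ is nonincreasing, and $W(u,a\cap z)\le W(u,a)+W(u,z)$.

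Start with $a=\top$, for which $W(u,a)=0$. Ask the oracle for $z\in\mathcal D$ with $W(u,z)<N$ and $a\not\subseteq z$. If there is none, $\hat u=a$ satisfies (A). Otherwise, replace $a$ by $a\cap z$, which lies in $\mathcal D$ by (1) and has $W(u,a)<2N$. Return (B) if $W(u,a)\ge N$, and repeat otherwise. The set $a$ decreases at most $n+1$ times. ∎

*Proof of Theorem 2.* (a) Algorithm 1 with the weighted test satisfies the assumptions of Lemma A.3. The weights are powers of two between $2^{-2s}$ and $4N$, so a circuit for $H$ is computable in polynomial time.

(b) Before each equivalence query, we try to convert $H$ into a Horn formula, taking the pairs in order. Let $\mathcal D_i$ be the set of models of $K\wedge\bigwedge_{j<i}(\hat x_j\to\hat y_j)$, where an implication with $\hat x_j=\top$ is omitted. Apply Lemma A.4 to $x_i$ on $\mathcal D_i$, and then to $y_i$ on $\{z\in\mathcal D_i:\hat x_i\subseteq z\}$.

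As long as all outcomes are of type (A), induction shows that $\mathcal D_i$ consists of the models of $K$ that, for each $j<i$, are rejected at $x_j$ or accepted at $y_j$. If this lasts through the whole list, we obtain a compact Horn formula equivalent to $H$ and propose it. At the first outcome $a$ of type (B), we instead make one update and restart the conversion.

Suppose that the outcome occurs at $x_i$.

- If $x_i\cap a$ is positive, call Refute$(x_i,a)$.
- Otherwise, if $a$ matches a pair before $i$, let $j$ be the first such pair. Since $a\in\mathcal D_i$, it is rejected at $x_j$ or accepted at $y_j$, so step 4 applies to it.
- Otherwise, call Shrink$(x_i,a)$, which Lemma A.2 permits.

Suppose that the outcome occurs at $y_i$.

- If $y_i\cap a$ is negative, call Refute$(y_i,a)$.
- Otherwise, $z=y_i\cap a$ is positive and satisfies $K$. It has the same intersections with $x_i$ and $y_i$ as $a$ has, so it is accepted at $x_i$ and rejected at $y_i$. Apply step 3 to it.

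Each case preserves the invariants, uses $O(s)$ membership queries, and makes one call allowed by Lemma A.3. The bounds follow.

(c) Now every subset of a positive assignment is positive. Let the test at $\top$ reject every assignment, and use the weighted test at each $x_i$. Then step 3 always calls Refute$(x_i,z)$, no call involves $y_i$, and $y_i=\top$ throughout.

To convert the test at $x_i$, start with $a=x_i$. Remove from $a$, one at a time, the variables $v$ with $W(x_i,x_i\setminus\{v\})<N$. If $W(x_i,a)$ reaches $N$, it is below $2N$ at that moment. In that case, call Refute$(x_i,a)$ if $a$ is positive and Shrink$(x_i,a)$ otherwise, and restart. The invariants persist, because every clause violated by $a$ is violated by $x_i$.

If $W(x_i,a)$ stays below $N$, let $\hat x_i$ be the final set $a$. Its supersets are accepted. If $z$ misses some $v\in\hat x_i$, then $W(x_i,z)\ge W(x_i,x_i\setminus\{v\})\ge N$. Hence $H$ equals $K\wedge\bigwedge_i(\hat x_i\to\bot)$, and Lemma A.3 gives the bounds. ∎

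## Appendix B. A Budget Enforced by Horn Clauses

We use two standard results.

- *Expanders* (see Sipser and Spielman, 1996). There is $\gamma\in(0,1)$ such that, for every large $\ell$, some system of $\ell$ parity checks on $L=2\ell$ bits has the following property. Every nonempty set of at most $\gamma L$ positions meets some check in exactly one position.
- *Isolation* (Valiant and Vazirani, 1986, with the random bits fixed after amplification). Suppose circuits of size $S(\ell)$, with $S$ nondecreasing, find the solution of every uniquely satisfiable 3-CNF on $\ell$ variables. Then each language in NP has circuits of size $\mathrm{poly}(\nu)\,S(\mathrm{poly}(\nu))$.

An *instance* is a uniquely satisfiable 3-CNF on $\ell$ variables. By padding, we take $\ell$ to be a power of two. Fix the checks and an injective linear encoding of $\ell$ bits into words that satisfy them. Let $\Lambda=[L]\times\{0,1\}$ be the set of literals. For an instance whose solution has the encoding $\omega$, let $R=\{(i,\omega_i):i\in[L]\}$.

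**Lemma B.1 (monotone decoding).** From an instance, one can compute in polynomial time monotone circuits $D_\lambda$, for $\lambda\in\Lambda$, whose input is a set $Z\subseteq\Lambda$, such that:

(a) $D_\lambda(R)=1$ for every $\lambda\in R$;

(b) if $D_\lambda(Z)=1$ and $|Z|\le(1+\gamma)L$, then $\lambda\in R$ and $R\subseteq Z$.

*Proof.* A pruning round keeps a literal $(i,b)$ of the current set if every check containing $i$ can be satisfied by current literals with value $b$ at $i$. Tracking the attainable partial parities along each check implements a round by a monotone circuit. After $2L$ rounds, $Z$ has reached a fixed point $Z'$.

Take a circuit that accepts exactly the encodings of solutions, and push its negations to the inputs. This gives a monotone circuit in the literals. Let $D_\lambda(Z)=1$ if this circuit accepts $Z'$, every position has a literal in $Z'$, and $\lambda\in Z'$. Pruning leaves $R$ unchanged, which proves (a).

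In (b), the number of positions with two literals in $Z'$ is $|Z'|-L\le\gamma L$. If it were nonzero, some check would contain exactly one such position. The other positions of this check have unique values, so one of the two literals would be pruned, a contradiction. Thus $Z'$ describes a single accepted word, and $Z'=R$. ∎

Let $D^1_\lambda=D_\lambda$. For $Z\subseteq\Lambda^k$, write $Z_\mu=\{v:(\mu,v)\in Z\}$ and define
$$D^k_\lambda(Z)=D_\lambda\big(\{\mu\in\Lambda:D^{k-1}_\lambda(Z_\mu)=1\}\big).$$
This is a monotone circuit of size $\ell^{O(k)}$. Call $Z$ *stable* if $D^k_\lambda(Z)=1$ for every literal $\lambda$ that occurs in a tuple of $Z$.

**Lemma B.2 (stable sets).** The sets $\emptyset$ and $R^k$ are stable. Every other stable set has more than $(1+\gamma)^kL^k$ elements.

*Proof.* By Lemma B.1(a) and induction, $D^k_\lambda(R^k)=1$ for $\lambda\in R$, so $R^k$ is stable. For $\lambda\notin R$, Lemma B.1(b) and induction show that $D^k_\lambda(Z)=1$ implies $|Z|>(1+\gamma)^kL^k$. This settles every stable $Z\not\subseteq R^k$.

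It remains to show that $Z\subseteq R^k$ and $D^k_\lambda(Z)=1$ imply $Z=R^k$. For $k=1$, this is Lemma B.1(b). For $k>1$, the induction hypothesis shows that each $\mu$ with $D^{k-1}_\lambda(Z_\mu)=1$ has $Z_\mu=R^{k-1}$, and so lies in $R$. By Lemma B.1(b), these $\mu$ make up all of $R$. ∎

*Proof of Theorem 3.* Let
$$\rho=(1+\gamma)^{k/2},\qquad T=\lfloor\rho/9\rfloor,\qquad r=\lceil2^k/\rho\rceil,$$
with $k$ chosen below. Take instances $C_1,\dots,C_T$ with literal sets $R_1,\dots,R_T$.

*The correct clauses.* Introduce variables $p_{t,v}$ for $t\in[T]$ and $v\in\Lambda^k$, and let $Z_t(x)=\{v:p_{t,v}\notin x\}$. For each $t$ and $\lambda$, exchange AND and OR in the circuit $D^k_\lambda$ of $C_t$. The result is a monotone circuit in the variables $p_{t,v}$ that computes $\neg D^k_\lambda(Z_t(x))$.

Give each gate a variable. Add one clause from all inputs of an AND gate to the gate, and one clause from each input of an OR gate to the gate. Finally, add a clause from the output gate to $p_{t,v}$ for every tuple $v$ that contains $\lambda$. Call the resulting formula $\Gamma$. It has no head $\bot$, so every set $B$ lies in a least model $\mathrm{cl}(B)$, which is computable in polynomial time.

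In a model $x$ of $\Gamma$, each gate variable is at least the true value of its gate. If $v\in Z_t(x)$ contains $\lambda$, the corresponding output variable is false, so $D^k_\lambda(Z_t(x))=1$. Every $Z_t(x)$ is therefore stable. Conversely, any stable sets $Z_1,\dots,Z_T$ give a model when the gates take their true values.

Call a model *sparse* if $|Z_t(x)|>L^k$ for some $t$. By Lemma B.2, this set then has density above $\rho^22^{-k}$ in $\Lambda^k$. In any other model, each $Z_t(x)$ is $\emptyset$ or $R_t^k$.

*The hidden group.* Identify $\Lambda^k$, whose size is a power of two, with a finite field, and fix distinct elements $\xi_1,\dots,\xi_r$. For a pair $j=(\alpha,\beta)$ of field elements, let
$$E_j=\{\alpha+\beta\xi_i:i\in[r]\},\qquad G_j=\{p_{t,v}:t\in[T],\ v\in E_j\}.$$
With one further variable $p_0$, let
$$\varphi=\Gamma\wedge\bigwedge_j\big(G_j\cup\{p_0\}\to\bot\big).$$
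The target $\psi_j$ deletes $p_0$ from clause $j$. The formula $\varphi$ has size $\ell^{O(k)}$ and is computable without the solutions.

Define $f(x)=1$ if $x$ satisfies $\varphi$ and either contains $p_0$ or is sparse, and $f(x)=0$ otherwise. This function is also computable without the solutions. It can differ from $\psi_j$ only on models of $\Gamma$ that omit $p_0$. Such a model satisfies $\psi_j$ exactly when $E_j$ meets some $Z_t(x)$.

For uniform $j$, the $r$ points $\alpha+\beta\xi_i$ are uniform and pairwise independent. Except with probability $Tr2^{-k}\le2T/\rho$, the set $E_j$ avoids every $R_t^k$, and then $f=\psi_j$ on all models that are not sparse. For a fixed sparse model, the expected number of these points in its large set $Z_t(x)$ exceeds $\rho$. By Chebyshev's inequality, there is none with probability at most $1/\rho$. Hence, for any fixed list of at most $T$ assignments,
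$$\Pr_j\big[\psi_j\text{ differs from }f\text{ on the list}\big]\le3T/\rho\le1/3. \tag{2}$$

*The teacher.* Run the learner on $\varphi$ for at most $T$ queries, stopping it if it exceeds its time bound. Answer membership queries by $f$.

Suppose that query number $t$ is a Horn hypothesis $H$. Let $z_t$ be the model with $Z_t=R_t^k$, all other sets $Z_{t'}$ empty, true gate values, and $p_0$ false. Then $f(z_t)=0$. If $z_t$ satisfies $H$, return it as a counterexample.

Otherwise, $z_t$ violates a clause $B\to h$ of $H$. The set $x=\mathrm{cl}(B)\subseteq z_t$ violates the same clause and satisfies $\varphi$. If $x$ is sparse, then $f(x)=1$, and we return $x$. If it is not, we stop and say that the learner *discloses* solution $t$. In this case $Z_t(x)\supseteq R_t^k$, and so $Z_t(x)=R_t^k$.

This interaction does not depend on $j$, and it never answers yes. A valid teacher for $\psi_j$ can follow it until a disclosure occurs or an answer would be wrong for $\psi_j$. Suppose that $Q(m+n)\le T$. The learner succeeds against each such teacher with probability at least $2/3$. By (2), it discloses some solution with probability at least $1/3$, for every choice of $C_1,\dots,C_T$.

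*From disclosure to circuits.* Let $\mathcal S$ be any nonempty set of instances, and draw $C_1,\dots,C_T$ independently and uniformly from it. For some $t$, solution $t$ is disclosed with probability at least $1/(3T)$. Fix the other instances and the random bits of the learner so that this bound still holds over the choice of $C_t$.

The answers before query $t$ use only the solutions of $C_1,\dots,C_{t-1}$, which can be built into a circuit. On input $C_t$, this circuit constructs $\varphi$ and simulates the interaction up to query $t$. It computes $\mathrm{cl}(B)$ for each body of that hypothesis, looks for a set $Z_t$ of size $L^k$, and reads off the solution. It has size $\ell^{O(k)}$ and solves at least a $1/(3T)$ fraction of $\mathcal S$.

There are $2^{O(\ell^3)}$ instances. Applying the argument repeatedly to the unsolved ones gives $O(T\ell^3)$ circuits that together solve all of them. Since solutions can be checked, these combine into one circuit of size $\ell^{O(k)}$.

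*The choice of $k$.* We have $\log T=\Omega(k)$ and $k\le\log_2(m+n)=O(k\log\ell)$.

For (a), take $k=\lceil(\log\ell)^{1/\varepsilon}\rceil$. Then $\log Q(m+n)=O(k^{1-\varepsilon^2})=o(k)$, so $Q(m+n)\le T$ for large $\ell$, and $\ell^{O(k)}$ is quasi-polynomial.

For (b), take $k=\lceil\ell^{\eta}\rceil$ for an arbitrarily small fixed $\eta>0$. Then $\log Q(m+n)=o(k\log\ell/\log k)=o(k)$, and the circuits have size $2^{O(\ell^\eta\log\ell)}$.

In both cases, isolation extends the circuit bound to NP. ∎
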